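# No-Regret Learnability for Convex Losses: Ties Determine the $\sqrt T$ Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Flajolet and Jaillet proved that a game with piecewise linear losses and a polyhedral decision set has minimax regret $R_T$ equal to $0$ or $\Omega(\sqrt T)$. We replace their sufficient condition by a necessary and sufficient one, and their lower bound by an asymptotic equality. For every bounded continuous convex loss on a compact convex set in $\mathbb R^d$, and for infinite-dimensional classes with a finite entropy integral, $R_T/\sqrt T$ converges. The limit is the value of a Gaussian game in which the opponent irreversibly eliminates moves. It is positive exactly when some distribution of outcomes has two optimal responses whose losses differ with positive probability. We bound the limit sharply in terms of $d$ and the largest variance of such a difference. For polyhedral games with finitely many outcomes, we determine $R_T$ up to $O((T\log T)^{1/4})$.

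## 1 Introduction

In online convex optimization, a player and an opponent meet for $T$ rounds. In round $t$ the player selects $f_t$ in a convex set $\mathcal F$, the opponent answers with $z_t\in\mathcal Z$, and the player pays $\ell(z_t,f_t)$. The difficulty of the game is measured by its value
$$
R_T=\inf_{f_1}\sup_{z_1}\cdots\inf_{f_T}\sup_{z_T}\Big[\sum_{t=1}^T\ell(z_t,f_t)-\min_{f\in\mathcal F}\sum_{t=1}^T\ell(z_t,f)\Big].
$$

Flajolet and Jaillet [1] asked how the triple $(\ell,\mathcal Z,\mathcal F)$ governs the growth of $R_T$. Their main result, [1, Theorem 2], assumes that $\mathcal F$ is a polytope and that each $\ell(z,\cdot)$ is a maximum of finitely many affine functions. Then either one move is optimal against every $z$, and $R_T=0$, or $R_T=\Omega(\sqrt T)$. This leaves open both the leading constant and the question of which other games are equally hard. We settle both points under the following assumption.

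**Assumption 1.** $\mathcal Z$ is a non-empty compact metric space. $\mathcal F$ is a non-empty, compact, convex, metrizable subset of a topological vector space. The loss $\ell:\mathcal Z\times\mathcal F\to[0,1]$ is continuous in each argument and convex in the second. One of the following holds:

- **(A)** $\mathcal F\subset\mathbb R^d$.
- **(B)** $\int_0^1\sqrt{\log\mathcal N(s)}\,ds<\infty$, where $\mathcal N(s)$ is the $s$-covering number of $\mathcal F$ for $\rho(f,g)=\sup_z|\ell(z,f)-\ell(z,g)|$.

After an affine rescaling of the loss, case (A) contains every game covered by [1, Theorem 2]. It requires no Lipschitz bound and no further structure on $\ell$, $\mathcal Z$ or $\mathcal F$.

**Contributions.** A *tie* is a distribution on $\mathcal Z$ under which two moves minimize the expected loss while their losses differ with positive probability. Let $\sigma$ be the supremum of the standard deviations of such differences, with $\sigma=0$ if there is no tie.

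1. $R_T=\Theta(\sqrt T)$ if the game has a tie, and $R_T=o(\sqrt T)$ otherwise. No smaller rate can replace $o(\sqrt T)$ in this statement.
2. In every game, $R_T/\sqrt T$ converges to the value $\kappa$ of a Gaussian elimination game.
3. In case (A), $\sigma/\sqrt{2\pi}\le\kappa\le C\sigma\sqrt{d\log(e/\sigma)}$. Piecewise linear games attain the first bound exactly and the second up to a universal constant.
4. For the games of [1, Theorem 2] with $\mathcal Z$ finite, $R_T=\kappa\sqrt T+O((T\log T)^{1/4})$.

The upper bounds go through minimax duality and do not supply efficient algorithms. We do not determine the order of $R_T$ in individual games without ties.

### 1.1 Applications

**Online linear optimization.** For $\ell(z,f)=z^{\mathsf T}f$ the criterion is geometric.

**Corollary 1.** *Let $\mathcal Z,\mathcal F\subset\mathbb R^d$ be compact, with $\mathcal F$ convex. Then $R_T=\Theta(\sqrt T)$ if there are $z,z'\in\operatorname{conv}(\mathcal Z)$ and two minimizers $f,g$ of $x\mapsto(z+z')^{\mathsf T}x$ on $\mathcal F$ with $(z-z')^{\mathsf T}(f-g)\ne0$. Otherwise $R_T=o(\sqrt T)$.*

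*In particular, if $\mathcal F$ is strictly convex with non-empty interior, then $R_T=\Theta(\sqrt T)$ exactly when $0$ belongs to $\operatorname{conv}(\mathcal Z)$ and is not an extreme point of it.*

This decides whether the rate is $\sqrt T$ when $0$ lies on the boundary of $\operatorname{conv}(\mathcal Z)$, the situation left open at the end of [1].

**Stackelberg games and two-stage optimization.** With a polyhedral decision set and finitely many attacker types or demand scenarios, these applications of [1] fall under the fourth contribution.

**Prediction with function classes.** Case (B) covers, for example, $\ell((x,y),f)=|f(x)-y|$ over all $1$-Lipschitz $f:[0,1]\to[0,1]$, when $f$ is chosen before $(x,y)\in[0,1]^2$ is revealed.

### 1.2 Related work

Abernethy, Agarwal, Bartlett and Rakhlin [2] showed that a tie forces $\Omega(\sqrt T)$ regret, and the proof in [1] constructs a tie. Our first contribution is the converse. Faster rates under quantitative curvature conditions appear in [1, 3, 4]. In i.i.d. learning, the role of multiple minimizers is studied in [5, 6].

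Frongillo, Luo, Mehta and Schneider [7] recently characterized the minimax regret of every proper loss on $K$ outcomes up to a factor $K\log T$. Their result covers all rates, but this factor cannot separate $\Theta(\sqrt T)$ from $o(\sqrt T)$.

Exact constants are known for prediction with expert advice, starting with Cover [8]. Drenska and Kohn [9] identified the limiting PDE, which has now been solved for five experts [10]. Peng's central limit theorem [11] treats covariances chosen from a fixed set, and Rokhlin [12] applied it to the sequential Rademacher complexity of finite classes. Closest to our second contribution, Bayraktar, Ekren and Zhang [13] study finitely many experts and a limited adversary. They observe that keeping all experts tied can be suboptimal. They prove convergence to their balanced equation under a strict monotonicity condition that the usual regret does not satisfy.

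Our proofs borrow several ideas:

- covering a convex set by shrunken copies of itself [14];
- chaining with a negative offset [15];
- Lindeberg's method with mollified value functions [16];
- the multiplicative stability of exponential kernels [17];
- binary search as a lower-bound strategy [18].

The main additional ingredient is Lemma 5, which lets the continuation value depend on the increment being replaced. Proofs are collected in the Appendix.

**Notations.** $\mathcal P$ is the set of probability measures on $\mathcal Z$, which is compact for weak convergence. For $p\in\mathcal P$, let
$$
L_p(f)=\mathbb E_p\ell(Z,f),\qquad \Phi(p)=\min_fL_p(f),\qquad \Delta_p(f)=L_p(f)-\Phi(p),
$$
$$
A(p)=\{f:\Delta_p(f)=0\},\qquad \rho_p(f,g)^2=\mathbb E_p(\ell(Z,f)-\ell(Z,g))^2 .
$$
Put $\mathcal F^*=\bigcup_pA(p)$. Given a finite index set of moves, $y_p(z)$ is the vector with coordinates $L_p(f)-\ell(z,f)$. Its covariance under $p$ is $\Gamma_p$, and $\zeta_p\sim N(0,\Gamma_p)$.

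$\mathcal U$ is the class of real convex functions that are $1$-Lipschitz for the Euclidean norm. We write $\varepsilon_n=(n\log n)^{1/4}$ for $n\ge2$. Unless stated otherwise, $c$ and $C$ are universal positive constants, and $C_N$ depends only on $N$.

## 2 Lower bounds

A *randomized opponent* is a random sequence $Z_1,\dots,Z_T$ in $\mathcal Z$. Let $p_t$ be the law of $Z_t$ given the past, and define the fluctuation and the drift of a move by
$$
M(f)=\sum_{t=1}^T\big(L_{p_t}(f)-\ell(Z_t,f)\big),\qquad D(f)=\sum_{t=1}^T\Delta_{p_t}(f).
$$

**Lemma 1** (adapted from [2]). *$R_T=\sup\mathbb E\max_f[M(f)-D(f)]$, where the supremum is over randomized opponents. Finitely supported opponents give the same supremum.*

**Definition 1.** Let $\sigma=\sup\{\rho_p(f,g):p\in\mathcal P,\ f,g\in A(p)\}$. The game has a tie if and only if $\sigma>0$.

Fluctuations have order $\sqrt T$, whereas drift can grow linearly. An opponent can therefore discard moves that have done badly and switch to a more volatile tie among the others. The next definition describes this option.

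**Definition 2.** Let $S\subset\mathcal F^*$ be finite and non-empty. For $x\in\mathbb R^S$ and $\emptyset\ne B\subset S$, set
$$
w_0(x,B)=\max_{f\in B}x_f,\qquad w_k(x,B)=\sup_{p:\,B\cap A(p)\ne\emptyset}\mathbb E\,w_{k-1}\big(x+\zeta_p,\,B\cap A(p)\big).\tag{1}
$$
Let $W_n(S)=w_n(0,S)$, and define
$$
\kappa_n=\sup_S\frac{W_n(S)}{\sqrt n},\qquad \kappa=\sup_n\kappa_n .
$$

An $n$-stage *Gaussian strategy* is defined on a filtration $(\mathcal H_i)$ with $\mathcal H_0$ trivial. It consists of predictable distributions $p_i$, each with finitely many possible values, and adapted vectors $\zeta_i$ whose law given $\mathcal H_{i-1}$ is $N(0,\Gamma_{p_i})$. Its survivors are $S_i=S\cap A(p_1)\cap\dots\cap A(p_i)$. It is an *elimination strategy* on $S$ if $S_n\neq\emptyset$ always. Its payoff is then $\mathbb E\max_{f\in S_n}\sum_i\zeta_i(f)$.

**Lemma 2.** *$W_n(S)$ is the supremum of the payoffs of $n$-stage elimination strategies on $S$. Moreover, $W_{nb}(S)\ge\sqrt b\,W_n(S)$ for all integers $b\ge1$.*

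**Theorem 1.** *For every finite non-empty $S\subset\mathcal F^*$ and $T\geq 2$, we have $R_T\ge W_T(S)-C_{|S|}\varepsilon_T$. Consequently,*
$$
\liminf_{T\to\infty}R_T/\sqrt T\ \ge\ \kappa\ \ge\ \kappa_1\ \ge\ \sigma/\sqrt{2\pi}.
$$

All these quantities coincide in Cover's game [8], where $\ell(z,f)=|z-f|$ on $\{0,1\}\times[0,1]$. In general, elimination helps considerably.

**Proposition 1.** *For all $d,n\ge1$ there is a piecewise linear game with $\mathcal F=[0,1]^d$ and $\mathcal Z$ finite such that*
$$
2^{-n}/3\le\sigma\le2^{-n}\qquad\text{and}\qquad\kappa\ge c\,\sigma\sqrt{d\log(e/\sigma)}.
$$
*For $d=1$ this game has $\kappa_1=\sigma/\sqrt{2\pi}$.*

One-stage strategies are the Gaussian counterparts of the i.i.d. opponents used for the $\Omega(\sqrt T)$ bounds of [1, 2]. They can thus miss the true constant by an arbitrarily large factor, even on an interval.

## 3 Upper bounds

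We now show that no opponent does asymptotically better than elimination. The first two lemmas reduce the fluctuations to finitely many coordinates. The drift is not discretized, since a fixed net would change it by order $T$.

**Lemma 3.** *For each integer $k\ge0$ there are a finite set $G_k\subset\mathcal F$ and closed cells $\mathcal C_k(g)\ni g$, for $g\in G_k$, which cover $\mathcal F$ and satisfy*
$$
\ell(\cdot,g)\le\ell(\cdot,f)+2^{-k},\qquad \rho_p(f,g)^2\le2^{1-k}+\Delta_p(f)\tag{2}
$$
*for all $f\in\mathcal C_k(g)$ and $p\in\mathcal P$. In case (A), $|G_k|\le(6\cdot2^k)^d$. In case (B), the cells are $\rho$-balls of radius $2^{-k}$. Furthermore, $\Phi$ is continuous and $(p,f)\mapsto\Delta_p(f)$ is lower semicontinuous.*

**Lemma 4.** *There are numbers $\eta_m\to0$ with the following property. If $T$ is large enough in terms of $m$ and the game, then for every finite non-empty $S\subset\mathcal F$ and every randomized opponent,*
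$$
\mathbb E\max_{g\in G_m,\ f\in S\cap\mathcal C_m(g)}\Big[|M(f)-M(g)|-\tfrac12D(f)\Big]\le\eta_m\sqrt T+c_0\log|S| .
$$
*The same bound holds for $T$-stage Gaussian strategies indexed by $S\cup G_0\cup\dots\cup G_T$, with $M=\sum_t\zeta_t$. In case (A), $\eta_m=C\sqrt d\,2^{-m/4}$ and $c_0=32$. In case (B), $c_0=0$.*

We then group the rounds into blocks and replace each block by one Gaussian stage. The obstacle is that an opponent can decide what to eliminate while watching the noise of the same block. The next lemma shows that this advantage has lower order.

Call a law $\mu$ on $\mathbb R^N$ *light* if $\int e^{\theta y_j}d\mu\le e^{\theta^2/2}$ for all real $\theta$ and all $j$. Light laws are centered.

**Lemma 5.** *Let $n\ge2$ and let $(\mathcal H_i)_{0\le i\le n}$ be a filtration with $\mathcal H_0$ trivial. Let $u_i\in\mathcal U$ be random functions on $\mathbb R^N$ and $\mu_i$ random light laws, both $\mathcal H_i$-measurable with finitely many possible values, such that*
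$$
\int u_i(x+y)\,\mu_i(dy)\le u_{i-1}(x)\qquad\text{for all }x.\tag{3}
$$
*Let $Y_i$ be $\mathcal H_i$-measurable with a light conditional law given $\mathcal H_{i-1}$. Suppose that, for some predictable $\beta_i\ge0$,*
$$
\mathbb E[Y_iY_i^{\mathsf T}\mid\mathcal H_{i-1}]\preceq\mathbb E[\operatorname{Cov}\mu_i\mid\mathcal H_{i-1}]+\beta_iI .
$$
*Then*
$$
\mathbb E\,u_n(Y_1+\dots+Y_n)\le u_0(0)+C_N\Big(\varepsilon_n+\varepsilon_n^{-1}\,\mathbb E\sum_i\beta_i\Big).
$$

These lemmas lead to our main result.

**Theorem 2.** *Under Assumption 1, $\kappa$ is finite and*
$$
\lim_{T\to\infty}\frac{R_T}{\sqrt T}=\lim_{n\to\infty}\kappa_n=\kappa .
$$
*The limit is positive if and only if the game has a tie. In case (A) with $\sigma>0$,*
$$
\frac{\sigma}{\sqrt{2\pi}}\le\kappa\le C\sigma\sqrt{d\log(e/\sigma)} .
$$

For polyhedral games the convergence is quantitative. We do not claim that the exponent below is optimal.

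**Theorem 3.** *Suppose that $\mathcal Z$ is finite, $\mathcal F$ is a polytope, and each $\ell(z,\cdot)$ is a maximum of finitely many affine functions. Then*
$$
R_T=\kappa\sqrt T+O\big((T\log T)^{1/4}\big),
$$
*with an implied constant that depends on the game.*

**Remark about games without ties.** The rate $o(\sqrt T)$ cannot be improved. Given $1\ge\delta_1\ge\delta_2\ge\dots\to0$, let $\psi(f)=\sum_{j\ge1}2^{-j}(|f|-\delta_j)_+^2$. Before rescaling, take $\ell(z,f)=zf+\psi(f)$ on $\{\pm1\}\times[-1,1]$. Since $\psi$ is strictly convex, there is no tie. Yet $\psi(\delta_T)\le1/T$, so independent fair signs and the comparators $\pm\delta_T$ give $R_T\ge\delta_T\sqrt{T/2}-1$ by Khintchine's inequality.

**Remark about Assumption 1.** Conditions (A) and (B) cannot simply be dropped. In the Hilbert space of square-summable sequences with its weak topology, let $\mathcal F$ be the unit ball, $\mathcal Z=\{0,e_1,e_2,\dots\}$ and $\ell=(1+\langle z,f\rangle)/2$. Every $p$ not concentrated at $0$ has a unique minimizer, so there is no tie. However, the opponent can always play an unused $e_i$ almost orthogonal to $f_t$, which gives $R_T\ge\sqrt T/2$.

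## 4 Appendix: proofs

One round changes the regret by at most $1$, so $|R_{T+1}-R_T|\le1$. In computing limits of $R_T/\sqrt T$, we may therefore restrict $T$ to multiples of a fixed integer.

### 4.1 Proof of Lemma 1

Let $v_T(z_1,\dots,z_T)=-\min_f\sum_t\ell(z_t,f)$ and
$$
v_{t-1}(z_{<t})=\inf_f\sup_z\,[\ell(z,f)+v_t(z_{<t},z)],
$$
so that $R_T=v_0$. The function $v_T$ is $-T$ times the value of $\Phi$ at the empirical distribution. It is continuous by Lemma 3, whose proof is independent of this one, and uniform continuity passes to every $v_t$.

For each $p$, we have $v_{t-1}(z_{<t})\ge\Phi(p)+\mathbb E_pv_t(z_{<t},Z)$. The payoff $L_p(f)+\mathbb E_pv_t$ is affine in $p$, and it is convex and continuous in $f$ on a compact convex set. By the minimax theorem [19], the supremum over finitely supported $p$ gives equality. Iterate, and use
$$
\sum_t\Phi(p_t)-\sum_t\ell(Z_t,f)=M(f)-D(f).\tag{4}
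$$
∎

### 4.2 Proof of Lemma 2

Because $S\subset\mathcal F^*$, the supremum in (1) is over a non-empty set. The covariances are bounded, so $w_k(\cdot,B)\in\mathcal U$ by induction. Successive conditioning shows that no payoff exceeds $W_n(S)$.

Conversely, fix $\delta>0$ and suppose that the first $i-1$ stages have been defined. The history $(p_1,\dots,p_{i-1})$ has finitely many possible values. For each of them, the recursion is a supremum of $1$-Lipschitz functions of $x$. Using a countable dense set of points $x$, we can write it as a supremum along one sequence $p^1,p^2,\dots$.

Let $p_i$ be the best of $p^1,\dots,p^J$ at $x=\sum_{j<i}\zeta_j$. By monotone convergence, this loses at most $\delta/n$ in expectation when $J$ is large. The resulting payoff is at least $W_n(S)-\delta$. We reuse this *selection argument* for other recursions of the same form.

For the last claim, repeat each stage $b$ times and feed the original strategy the block sums divided by $\sqrt b$. ∎

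### 4.3 Proof of Theorem 1

Define $e_k(\cdot,B)\in\mathcal U$ by (1), with $\zeta_p$ replaced by $y_p(Z)$, $Z\sim p$. The selection argument gives randomized opponents whose payoffs approach $e_T(0,S)$. Their survivors have $D(f)=0$, so $R_T\ge e_T(0,S)$ by Lemma 1.

Take any $T$-stage elimination strategy on $S$. Apply Lemma 5 with $Y_i=\zeta_i$, $u_i=e_{T-i}(\cdot,S_i)$, $\beta_i=0$, and $\mu_i$ the law of $y_{p_i}(Z)$ under $p_i$. The laws $\mu_i$ are light by Hoeffding's lemma, and the Gaussian coordinates have variance at most $1/4$. We obtain $W_T(S)\le e_T(0,S)+C_{|S|}\varepsilon_T$, which is the first claim.

Taking $T=nb$ with $b\to\infty$ and using Lemma 2 gives $\liminf R_T/\sqrt T\ge\kappa$. Finally, for $f,g\in A(p)$, the variable $\zeta_p(f)-\zeta_p(g)$ has variance $\rho_p(f,g)^2$. Hence $W_1(\{f,g\})\ge\rho_p(f,g)/\sqrt{2\pi}$. ∎

### 4.4 Proof of Proposition 1

Let $h=2^{-n}$. For a closed dyadic interval $I\subset[0,1]$ with $|I|\ge2h$, let $\psi_I$ be the linear interpolation of $\operatorname{dist}(\cdot,I)^2$ on the grid $h\mathbb Z$. On $[0,1]$ this function is convex and $2$-Lipschitz, and it vanishes exactly on $I$. It has a kink at each grid point of $(0,1)$ outside the interior of $I$.

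The outcomes are the triples $(j,I,\pm)$ with $j\le d$, and
$$
\ell((j,I,\pm),f)=\frac13\Big(1+\psi_I(f_j)\pm\frac h{|I|}f_j\Big)\in[0,1].
$$

Let $f,g\in A(p)$. Since $L_p$ is constant on $[f,g]$, each convex loss charged by $p$ is affine on that segment. For such an outcome $(j,I,\pm)$, either $f_j,g_j\in I$ or $|f_j-g_j|\le h$. In both cases the two losses differ by at most $h$, so $\sigma\le h$.

Let $p_{j,I}$ be uniform on the two outcomes $(j,I,\pm)$. Then $A(p_{j,I})=\{f:f_j\in I\}$, and the choice $I=[0,1]$ gives $\sigma\ge h/3$. The associated Gaussian vector is $\zeta(f)=\xi hf_j/(3|I|)$, with $\xi$ standard normal.

Let $S$ be the set of centers of the grid cubes, and treat the coordinates in turn. For coordinate $j$, start from $I=[0,1]$ and repeat the following $n$ times: play $p_{j,I}$, then replace $I$ by its right half if $\xi>0$ and by its left half otherwise.

The center $f^*$ of the final cube survives. Given the history up to and including a stage on $(j,I)$, the conditional mean of $f_j^*$ is the center of the chosen half. Each stage therefore contributes $h\,\mathbb E|\xi|/12$ to $\mathbb E\sum_i\zeta_i(f^*)$. Thus
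$$
\kappa\ge\frac h{12}\sqrt{\frac{2dn}{\pi}}\ge c\,\sigma\sqrt{d\log(e/\sigma)}.
$$

If $d=1$, then for any $S$ and $p$ the vector $\zeta_p$ is affine on $S\cap A(p)$. Its maximum is attained at one of the two extreme points, so $\kappa_1\le\sigma/\sqrt{2\pi}$. Theorem 1 gives equality. ∎

### 4.5 Proof of Lemma 3

Let $s=2^{-k}$. In case (B), take a finite cover by $\rho$-balls $\{f:\rho(f,g)\le s\}$. They are closed because each $\ell(z,\cdot)$ is continuous.

In case (A), we may pass to the affine hull and assume that $\mathcal F$ has non-empty interior, the case of a point being trivial. By Fubini's theorem, the average of $\operatorname{vol}(\mathcal F\cap(2a-\mathcal F))$ over $a\in\mathcal F$ is $2^{-d}\operatorname{vol}\mathcal F$. So for some $a\in\mathcal F$, the symmetric convex set $K=(\mathcal F-a)\cap(a-\mathcal F)$ has at least this volume.

Let $G_k\subset\mathcal F$ be maximal among sets whose non-zero differences lie outside $sK$. The sets $g+\frac s2K$ are disjoint and lie in a translate of $(1+\frac s2)\mathcal F$. Hence $|G_k|\le(6/s)^d$. Define the closed cells
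$$
\mathcal C_k(g)=\{f\in\mathcal F:\ g\in(1-s)f+s\mathcal F\}.
$$
For every $f$, maximality gives some $g\in G_k$ in $(1-s)f+sa+sK\subset(1-s)f+s\mathcal F$. Thus the cells cover $\mathcal F$. For $f\in\mathcal C_k(g)$, we have $\|f-g\|\le s\operatorname{diam}\mathcal F$, and convexity gives the first inequality in (2).

In both cases, $X=\ell(Z,g)-\ell(Z,f)$ lies in $[-1,s]$. Therefore
$$
\mathbb E_pX^2\le\mathbb E_p|X|=2\mathbb E_pX_+-\mathbb E_pX\le2s+\Delta_p(f).
$$

By (2), $\Phi$ is the uniform limit of the continuous functions $p\mapsto\min_{g\in G_k}L_p(g)$, so it is continuous.

Finally, let $(p_j,f_j)\to(p,f)$ with $L_{p_j}(f_j)\to L$. For each $k$, some cell $\mathcal C_k(g_k)$ contains infinitely many $f_j$. It then contains $f$, and $L\ge L_p(g_k)-2^{-k}$. In both cases $\ell(\cdot,g_k)\to\ell(\cdot,f)$ pointwise, so $L\ge L_p(f)$ by dominated convergence. This proves lower semicontinuity. ∎

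### 4.6 Proof of Lemma 4

**Case (B).** For both kinds of increments,
$$
\mathbb Ee^{\theta(M(f)-M(g))}\le e^{\theta^2T\rho(f,g)^2/2}\qquad\text{for all real }\theta.
$$
For such a process, Dudley's inequality [20, Corollary 2.2.8] bounds the expected maximum of $|M(f)-M(g)|$ over pairs with $\rho(f,g)\le2^{-m}$ by $C\sqrt T\int_0^{2^{-m}}\sqrt{\log\mathcal N(s)}\,ds$. This defines $\eta_m$.

**Case (A).** Put $V(a,b)=\sum_t\rho_{p_t}(a,b)^2$. For $|\theta|\le1$, successive conditioning gives
$$
\mathbb E\exp\big(\theta(M(a)-M(b))-\theta^2V(a,b)\big)\le1 .
$$
For a randomized opponent this uses $e^x\le1+x+x^2$ on $[-1,1]$. For Gaussian increments it is immediate. By Jensen's inequality, for any $J$ fixed pairs and $0<\theta\le1$,
$$
\mathbb E\max_{(a,b)}\big[|M(a)-M(b)|-\theta V(a,b)\big]\le\frac{\log(2J)}\theta.\tag{5}
$$

Assume $T\ge d2^m$ and let $k^*=\lfloor\log_2(T/d)\rfloor$. Given $g\in G_m$ and $f\in S\cap\mathcal C_m(g)$, form a chain as follows. Set $g_m=g$ and $g_{k^*+1}=f$. For $m<k\le k^*$, choose $g_k\in G_k$ with $f\in\mathcal C_k(g_k)$. By (2),
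$$
V(g_k,g_{k+1})\le6\cdot2^{-k}T+4D(f)\qquad(m\le k\le k^*).
$$
The number $J_k$ of possible links at level $k$ satisfies $\log(2J_k)\le Cd(k+1)$, with an additional $\log|S|$ when $k=k^*$.

Apply (5) at level $k$ with $\theta_k=2^{(k-k^*)/2}/32$. Since $4\sum_{k\le k^*}\theta_k\le1/2$, summing along the chain bounds the expectation in the lemma by
$$
\sum_{k=m}^{k^*}\Big(6\theta_k2^{-k}T+\frac{Cd(k+1)}{\theta_k}\Big)+32\log|S|\le C\sqrt{dT}\sum_{k\ge m}(k+1)2^{-k/2}+32\log|S| .
$$
The last series is at most $C2^{-m/4}$. ∎

### 4.7 Proof of Lemma 5

Write $\varepsilon=\varepsilon_n\ge1$. Light laws satisfy $\mu(\|y\|>s)\le2Ne^{-s^2/(2N)}$. We can therefore choose $r=C_N\sqrt{\log n}$ so that every light law has
$$
\int e^{\|y\|}d\mu\le e^r,\qquad\int_{\|y\|>r}\|y\|^2d\mu\le\frac1n .
$$
Put $q=e^{-r/\varepsilon}$. Jensen's inequality gives $\int e^{\|y\|/\varepsilon}d\mu\le1/q$.

**Smoothing.** A tilde denotes convolution with the probability density $\varphi(y)\propto e^{-\|y\|/\varepsilon}$. For $u\in\mathcal U$, we have $u\le\tilde u\le u+N\varepsilon$. Since $\partial_e\partial_{e'}\tilde u=\partial_eu*\partial_{e'}\varphi$, the function $\tilde u$ is $C^2$ and satisfies $0\preceq\nabla^2\tilde u\preceq I/\varepsilon$.

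The inequality $\varphi(x+y)\le e^{\|y\|/\varepsilon}\varphi(x)$ implies, for every function $\gamma\ge0$,
$$
\tilde\gamma(x+y)\le e^{\|y\|/\varepsilon}\tilde\gamma(x),\qquad\nabla^2\tilde u(x+y)\preceq e^{\|y\|/\varepsilon}\nabla^2\tilde u(x).\tag{6}
$$
The second bound follows by applying the first to the non-negative second differences of $u$. Exchanging $x$ and $x+y$ gives the corresponding lower bounds.

**One step.** Condition on $\mathcal H_{i-1}$ and set
$$
x=q^2\sum_{j<i}Y_j,\qquad u=u_{i-1},\qquad Q=\nabla^2\tilde u(x),\qquad\gamma=u_{i-1}-u_i .
$$
The function $\gamma$ is still random and may depend on $Y_i$. It is non-negative by (3) and Jensen's inequality.

Let $\Xi=\int_{\|y\|\le r}y^{\mathsf T}Qy\,\mu_i(dy)$. Inequality (3) is preserved by convolution, so
$$
\int\tilde\gamma(x+y)\,\mu_i(dy)\ge\int\tilde u(x+y)\,\mu_i(dy)-\tilde u(x)\ge\frac q2\,\Xi .
$$
For the last step, the linear Taylor term integrates to zero. The remainder is non-negative everywhere, and by (6) it is at least $\frac q2y^{\mathsf T}Qy$ when $\|y\|\le r$.

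By (6), it follows that $\tilde\gamma(x)\ge q^2\Xi/2$. Using (6) again, $\tilde\gamma(x+q^2Y_i)\ge q^3\Xi/2$ on the event $\|Y_i\|\le r$. We also have
$$
\operatorname{tr}(Q\operatorname{Cov}\mu_i)-\frac1{n\varepsilon}\le\Xi\le\frac{r^2}\varepsilon,\qquad\mathbb P(\|Y_i\|>r)\le\frac1{nr^2}.
$$
Therefore
$$
\mathbb E\,\tilde\gamma(x+q^2Y_i)\ge\frac{q^3}2\operatorname{tr}(Q\,\mathbb E\operatorname{Cov}\mu_i)-\frac1{n\varepsilon}.\tag{7}
$$

Next, expand $\tilde u$ at $x$, using (6) when $\|Y_i\|\le r$ and $\nabla^2\tilde u\preceq I/\varepsilon$ otherwise. This gives
$$
\mathbb E\,\tilde u(x+q^2Y_i)\le\tilde u(x)+\frac{q^3}2\operatorname{tr}(Q\,\mathbb EY_iY_i^{\mathsf T})+\frac1{n\varepsilon}.\tag{8}
$$
Subtracting (7) from (8) and using the covariance hypothesis yields
$$
\mathbb E\,\tilde u_i(x+q^2Y_i)\le\tilde u_{i-1}(x)+\frac{N\beta_i}{2\varepsilon}+\frac2{n\varepsilon}.
$$

**Conclusion.** Sum over $i$. Removing the smoothing costs $N\varepsilon$. Removing the factor $q^2$ costs at most
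$$
(1-q^2)\,\mathbb E\Big\|\sum_iY_i\Big\|\le\frac{2r}\varepsilon\sqrt{Nn}\le C_N\varepsilon .
$$
∎

### 4.8 Proof of Theorem 2

Fix $m\ge0$ and $n\ge2$. Write $G=G_m$, $\mathcal C(g)=\mathcal C_m(g)$ and $N=|G|$.

**Step 1: finitely many fluctuations.** By (2) and (4), restricting the maximum in Lemma 1 to $S=G_{\lceil\log_2T\rceil}$ costs at most $1$. For this set, $c_0\log|S|=O(\log T)$. Lemma 4 then gives
$$
R_T\le\sup\mathbb E\max_{g\in G,\ f\in\mathcal C(g)}\big[M(g)-\tfrac12D(f)\big]+\eta_m\sqrt T+O(\log T),\tag{9}
$$
where the supremum is over finitely supported opponents.

**Step 2: Gaussian blocks.** For $0<\lambda\le\infty$, $x\in\mathbb R^G$ and histories $h=(p_1,\dots,p_{i-1})$, define
$$
u_n^\lambda(x;p_1,\dots,p_n)=\max_{g\in G,\ f\in\mathcal C(g)}\Big[x_g-\lambda\sum_{j=1}^n\Delta_{p_j}(f)\Big],
$$
$$
u^\lambda_{i-1}(x;h)=\sup_{p\in\mathcal P}\mathbb E\,u_i^\lambda(x+\zeta_p;h,p),
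$$
with $\infty\cdot0=0$. For finite $\lambda$, these functions of $x$ belong to $\mathcal U$.

Fix $\lambda<\infty$, let $T=nb$ with $\sqrt b\ge2\lambda$, and take a finitely supported opponent. Split the rounds into $n$ blocks of length $b$, and let $\mathcal H_i$ be the history through block $i$. Let $\bar p_i$ be the average of $p_t$ over block $i$, and let $Y_i$ be $b^{-1/2}$ times the sum of $y_{p_t}(Z_t)$ over that block.

Since $\Delta_p(f)$ is convex in $p$, we have $D(f)\ge b\sum_i\Delta_{\bar p_i}(f)$. The maximum in (9) is therefore at most
$$
\sqrt b\;u_n^\lambda(Y_1+\dots+Y_n;\bar p_1,\dots,\bar p_n).
$$

Each $Y_i$ is conditionally light by Hoeffding's lemma. Orthogonality of martingale increments and the law of total covariance give
$$
\mathbb E[Y_iY_i^{\mathsf T}\mid\mathcal H_{i-1}]=\mathbb E\Big[\frac1b\sum_{t\in\text{block }i}\Gamma_{p_t}\,\Big|\,\mathcal H_{i-1}\Big]\preceq\mathbb E[\Gamma_{\bar p_i}\mid\mathcal H_{i-1}].
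$$
Lemma 5 applies with $u_i=u_i^\lambda(\cdot;\bar p_1,\dots,\bar p_i)$, $\mu_i=N(0,\Gamma_{\bar p_i})$ and $\beta_i=0$. Hence
$$
\limsup_{T\to\infty}\frac{R_T}{\sqrt T}\le\frac{u_0^\lambda(0)+C_N\varepsilon_n}{\sqrt n}+\eta_m .\tag{10}
$$
The error terms do not depend on $\lambda$.

**Step 3: infinite penalty.** For finite $\lambda$, each $u_i^\lambda$ is jointly upper semicontinuous in $x$ and the history. For $i=n$, this follows from Lemma 3 and compactness of the cells.

For the induction, write $\zeta_p=\Gamma_p^{1/2}\xi$ with $\xi$ standard normal. The matrix $\Gamma_p^{1/2}$ is bounded and continuous in $p$, and $u_i^\lambda(x;\cdot)\le\|x\|+n\sqrt N$. By the reverse Fatou lemma, the expectation in the recursion is upper semicontinuous. So is its maximum over the compact set $\mathcal P$.

For a decreasing sequence of upper semicontinuous functions on a compact set, the limit of the maxima is the maximum of the limit. Applied to the cells, this gives $u_n^\lambda\downarrow u_n^\infty$ as $\lambda\uparrow\infty$. Applied to $\mathcal P$, together with monotone convergence, it gives $u_i^\lambda\downarrow u_i^\infty$ for every $i$. Thus (10) also holds for $\lambda=\infty$.

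**Step 4: from cells to surviving moves.** The function $u_i^\infty(\cdot;p_1,\dots,p_i)$ is identically $-\infty$ if $\bigcap_{j\le i}A(p_j)=\emptyset$. Otherwise it belongs to $\mathcal U$, since repeating a distribution preserves the intersection.

Fix $\delta>0$. The selection argument gives a Gaussian strategy, depending only on the coordinates in $G$, for which $A=\bigcap_{i\le n}A(p_i)$ is never empty and
$$
u_0^\infty(0)-\delta\le\mathbb E\max\{X(g):g\in G,\ \mathcal C(g)\cap A\ne\emptyset\},\qquad X=\sum_i\zeta_i .\tag{11}
$$

The set $A$ has finitely many possible values. For each value and each $g$ with $\mathcal C(g)\cap A\neq\emptyset$, pick a witness in this intersection. The witnesses form a finite set $S\subset\mathcal F^*$.

Run the strategy with each stage repeated $b$ times, as in Lemma 2, and with the index set required by Lemma 4. Then $M=\sqrt b\,X$, and every witness lying in $A$ has $D(f)=0$. By Lemmas 4 and 2, the right side of (11) is at most
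$$
\mathbb E\max_{f\in S\cap A}X(f)+\eta_m\sqrt n+\frac{c_0\log|S|}{\sqrt b}\le W_n(S)+\eta_m\sqrt n+\frac{c_0\log|S|}{\sqrt b}.
$$
Let $b\to\infty$ and then $\delta\to0$. With (10), we obtain
$$
\limsup_{T\to\infty}R_T/\sqrt T\le\kappa_n+C_N\varepsilon_n/\sqrt n+2\eta_m .
$$
Now let $n\to\infty$ and then $m\to\infty$. Together with Theorem 1, this gives
$$
\limsup_T R_T/\sqrt T\le\liminf_n\kappa_n\le\sup_n\kappa_n=\kappa\le\liminf_TR_T/\sqrt T .
$$
Both limits therefore exist and equal $\kappa$, which is finite by (10).

**Step 5: the size of $\kappa$.** Theorem 1 gives $\kappa\ge\sigma/\sqrt{2\pi}$.

Suppose that $\sigma=0$. In any elimination strategy, choose $a_i\in S_i$ predictably. Every $f\in S_n$ has $\zeta_i(f)=\zeta_i(a_i)$ almost surely, so the payoff is $\mathbb E\sum_i\zeta_i(a_i)=0$. Hence $\kappa=0$.

Now suppose that $\sigma>0$ and that (A) holds. Consider the strategy in (11). Call $g\in G$ *active* at stage $i$ if $\mathcal C(g)$ meets $A(p_i)$, and choose an active $g_i$ as a function of $p_i$. By (2) and the triangle inequality, every active $g$ satisfies
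$$
\rho_{p_i}(g,g_i)\le\sigma_m:=\sigma+2\cdot2^{(1-m)/2}.
$$
Consequently, the sums
$$
X'(g)=\sum_i\mathbf 1\{g\text{ active at }i\}\,(\zeta_i(g)-\zeta_i(g_i))
$$
satisfy $\mathbb Ee^{\theta X'(g)}\le e^{\theta^2n\sigma_m^2/2}$.

Any $g$ counted in (11) is active at all stages, so $X(g)=X'(g)+\sum_i\zeta_i(g_i)$. The last sum has mean zero. It follows that $u_0^\infty(0)\le\sigma_m\sqrt{2n\log N}$. Letting $n\to\infty$ in (10) gives
$$
\kappa\le\sigma_m\sqrt{2d\log(6\cdot2^m)}+C\sqrt d\,2^{-m/4}.
$$
Taking $m=\lceil4\log_2(1/\sigma)\rceil$ completes the proof. ∎

### 4.9 Proof of Theorem 3

Constants in this proof depend on the game. Split $\mathcal F$ into finitely many polytopes on which all the losses are affine. Let $S$ consist of those of their vertices that lie in $\mathcal F^*$. Every $A(p)$ meets $S$. By (4), the maximum in Lemma 1 can therefore be taken over $S$.

**Lower bound.** Inequality (9) holds with $G=S$, $\mathcal C(g)=\{g\}$ and no error terms. Steps 2 and 3 above apply unchanged, and now $u_0^\infty(0)=W_n(S)$. Hence $\kappa\sqrt n\le W_n(S)+C\varepsilon_n$ for all $n\geq 2$. With $n=T$, Theorem 1 gives $R_T\ge\kappa\sqrt T-C\varepsilon_T$.

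**Upper bound.** The function $w_k(x,B)$ is non-decreasing in $B$. Keeping a maximizing coordinate alive shows that $w_1\ge w_0$, so by induction $w_k$ is also non-decreasing in $k$.

We claim that for each $p$ and each non-empty $B\subset S$ there is a light law $\mu(p,B)$ such that, for all $k\ge1$,
$$
\int w_{k-1}(x+y,B)\,d\mu(p,B)\le w_k(x,B),\qquad\Gamma_p\preceq\operatorname{Cov}\mu(p,B)+C\max_{f\in B}\Delta_p(f)\,I.\tag{12}
$$
Consider the polytope
$$
P_B=\{p':B\subset A(p')\}=\{p':L_{p'}(f)\le L_{p'}(g)\text{ for all }f\in B,\ g\in S\}.
$$

- Suppose that $P_B\neq\emptyset$. Hoffman's bound [21] says that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. So some $p'\in P_B$ has $\|p-p'\|\le C\max_{f\in B}\Delta_p(f)$. Since $\Gamma_p$ is Lipschitz in $p$, the law $N(0,\Gamma_{p'})$ satisfies (12).
- Suppose that $P_B=\emptyset$. By compactness, $\max_{f\in B}\Delta_p(f)$ is bounded away from $0$, and the point mass at $0$ satisfies (12).

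Fix a finitely supported opponent. Let $M_t$ and $D_t$ be the partial sums of $M$ and $D$ through round $t$, and put $\Lambda=2\sqrt{T\log T}$. The sets $B_t=\{f\in S:D_t(f)\le\Lambda\}$ are predictable and decreasing, with $B_0=S$. While $B_t\neq\emptyset$, let
$$
Y_t=y_{p_t}(Z_t),\qquad\mu_t=\mu(p_t,B_t),\qquad u_t=w_{T-t}(\cdot,B_t),\qquad\beta_t=C\sum_{f\in B_t}\Delta_{p_t}(f).
$$
Once $B_t=\emptyset$, let $Y_t=0$, $u_t=u_{t-1}$ and $\beta_t=0$, and let $\mu_t$ be the point mass at $0$.

By (12), Lemma 5 applies. Since $\sum_t\beta_t\le C|S|\Lambda\le C\varepsilon_T^2$, it gives
$$
\mathbb E\,u_T\Big(\sum_tY_t\Big)\le W_T(S)+C\varepsilon_T .
$$

Let $M^*=\max_{t\le T,\,f\in S}|M_t(f)|$. Because $w_k\ge w_0$, we always have $u_T(\sum_tY_t)\ge-M^*$. If $D(f)\le\Lambda$, then $f\in B_T$ and $M(f)\le u_T(\sum_tY_t)$. Otherwise $M(f)-D(f)\le M^*-\Lambda$. Thus
$$
\max_{f\in S}[M(f)-D(f)]\le u_T\Big(\sum_tY_t\Big)+(2M^*-\Lambda)_+ .
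$$
The maximal Azuma–Hoeffding inequality gives $\mathbb P(2M^*>\Lambda)\le2|S|T^{-2}$. As $M^*\le T$, the last term has expectation $O(1)$. By Lemma 1,
$$
R_T\le W_T(S)+C\varepsilon_T\le\kappa\sqrt T+C\varepsilon_T .
$$
∎

### 4.10 Proof of Corollary 1

By Theorem 2, it suffices to show that the stated condition is equivalent to the existence of a tie.

Let $p$ be a tie between $f$ and $g$. Then $X=Z^{\mathsf T}(f-g)$ is bounded, centered and not almost surely zero. For small $\theta>0$, the functions $1\pm\theta X$ are probability densities with respect to $p$. Let $z,z'$ be the corresponding means. Their midpoint is $\mathbb E_pZ$, and $(z-z')^{\mathsf T}(f-g)=2\theta\,\mathbb E_pX^2\ne0$.

Conversely, take distributions on $\mathcal Z$ with means $z$ and $z'$, and let $p$ be their average. Then $f,g\in A(p)$, and $Z^{\mathsf T}(f-g)$ cannot vanish almost surely. So $p$ is a tie.

If $\mathcal F$ is strictly convex, every non-zero linear function has a unique minimizer, so the condition forces $z'=-z$. Since $\mathcal F$ has non-empty interior, the condition holds exactly when $\operatorname{conv}(\mathcal Z)$ contains $\pm z$ for some $z\ne0$. This says that $0$ is a non-extreme point of $\operatorname{conv}(\mathcal Z)$. ∎
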